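\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\KL}[2]{D_{\mathrm{KL}}(#1\,\Vert\,#2)}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\coor}{\textsf{Coordinate Oracle}}
\newcommand{\gen}{\textsf{General Oracle}}
\newcommand{\Confirm}{\mathsf{Confirm}}
\newcommand{\Local}{\mathsf{Local}}
\newcommand{\Ratio}{\mathsf{Ratio}}

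\title{Optimal Bounds for High-Dimensional Identity Testing\\ with Coordinate Conditional Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider testing whether a hidden distribution $\pi$ on $[k]^n$ equals a visible distribution $\mu$, given samples from $\pi$ and from its single-coordinate conditional distributions. Blanca, Chen, \v{S}tefankovi\v{c} and Vigoda showed that $\widetilde O(n/\eps)$ queries suffice under KL divergence if $\mu$ is $\eta$-balanced and satisfies approximate tensorization of entropy with constant $C$, for fixed $C$ and $\eta$. We give an efficient tester with query complexity
\[
O\Big(\frac n\eps\Big(C\sqrt k\,\log\frac{Cn}{\eps}+\log\frac1\eta\Big)\Big).
\]
In the best previous bound, due to Gay, He, Kocurek and O'Donnell, the two summands are multiplied and further logarithms appear. We show that the new bound is optimal up to a constant factor in all five parameters when $Ck\le n^{1-\Omega(1)}$, $\eta\le1/(2k)$, $\eps$ is below a constant, and $1/\eps$ and $\log(1/\eta)$ are polynomially bounded. In particular, a factor $\log n$ is necessary even for uniformity testing on the hypercube.

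Under total variation distance we need only a spectral gap, with no assumption on balancedness or support, and the optimal query complexity in the same range of $C$ and $k$ is $\Theta(C\sqrt k\,n\log n/\eps^2)$ for every small $\eps$. Finally, every balanced, fully supported distribution that can be sampled efficiently can be tested efficiently. This answers a question of Blanca et al.\ for bounded-degree ferromagnetic Ising models at any fixed temperature.
\end{abstract}

\section{Introduction}

In identity testing, an algorithm knows a \emph{visible} distribution $\mu$ and has oracle access to a \emph{hidden} distribution $\pi$. With probability at least $2/3$ it must answer Yes if $\pi=\mu$, and No if $\pi$ is at distance at least $\eps$ from $\mu$. We measure distance by the KL divergence $\KL\pi\mu$ or by the total variation (TV) distance. On a product space $[k]^n$, independent samples alone are needed in exponential number. This has led to the study of conditional sampling oracles, such as the pairwise oracle~\cite{CRS} and the subcube oracle~\cite{BC,CCKLW,AFL}.

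Blanca, Chen, \v{S}tefankovi\v{c} and Vigoda~\cite{BCSV} proposed a much weaker form of access. The \gen{} returns a sample from $\pi$. The \coor{} receives an index $i$ and values for all the other coordinates, and samples coordinate $i$ from its conditional distribution under $\pi$. The query complexity of a tester is its total number of calls to the two oracles. The key hypothesis of~\cite{BCSV} is the first of the following conditions.

\begin{definition}[see \cite{CMT}]
Write $\Ent_i$ and $\Var_i$ for entropy and variance under $\mu$ conditioned on all coordinates but $i$. For $C\ge1$, we say that $\mu$ satisfies \emph{approximate tensorization of entropy} with constant $C$ if
\[
\Ent_\mu(f)\le C\sum\nolimits_{i=1}^n\mu[\Ent_i(f)]\qquad\text{for all } f\ge0,
\]
and \emph{approximate tensorization of variance} with constant $C$ if $\Var_\mu(f)\le C\sum_i\mu[\Var_i(f)]$ for all real $f$.
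\end{definition}

The second condition says that the Glauber dynamics has spectral gap at least $1/(Cn)$. It follows from the first with the same constant~\cite{CMT}. We call $\mu$ \emph{$\eta$-balanced} if all its nonzero single-coordinate conditional probabilities are at least $\eta$.

The main theorem of~\cite{BCSV} treats $\eta$-balanced distributions with approximate tensorization of entropy, where $C$ and $\log(1/\eta)$ are polynomial in $n$. It gives a KL tester with query complexity
\[
O\Big(\min\Big\{\frac{C}{\sqrt\eta}\,\frac n\eps\log^3\frac n\eps,\ \ C^2\sqrt k\,\log\frac1\eta\cdot\frac{n^2}{\eps^2}\log^2\frac n\eps\Big\}\Big),
\]
and for $k=2$ the factor $1/\sqrt\eta$ can be replaced by $\log(1/\eta)$. Gay, He, Kocurek and O'Donnell~\cite[Theorem~5]{GHKO} extended the theorem to mixtures and obtained the bound
\begin{equation}\label{eq:ghko}
O\Big(\frac{Cn}{\eps}\cdot\sqrt k\cdot\log^2\frac{Cn}\eps\cdot\log\frac1\eta\cdot\log\log\frac1\eta\Big).
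\end{equation}
The lower bounds in~\cite{BCSV} are $\Omega(n/\eps)$ for KL and $\Omega(n/\eps^2)$ for TV. They leave open the dependence on $C$, $k$ and $\eta$, and whether any of the logarithms is needed. We settle these questions over a wide range of parameters.

\medskip\noindent\textbf{Algorithmic results.}
Throughout, $n,k\ge2$ and $\eps\in(0,1]$. As in~\cite{BCSV}, the tester can evaluate the single-coordinate conditional distributions of $\mu$. If $\mu$ is not fully supported, it can also decide whether $\mu(x)>0$. A tester is \emph{efficient} if its number of such evaluations and arithmetic operations is polynomial in $n$, $k$ and its query bound.

\begin{theorem}\label{thm:main}
Let $\mu$ be fully supported on $[k]^n$ and $\eta$-balanced, with $\log k\le n^{O(1)}$. If $\mu$ satisfies approximate tensorization of entropy with constant $C$, then it has an efficient identity tester under KL divergence with query complexity
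\[
O\Big(\frac n\eps\Big(C\sqrt k\,\log\frac{Cn}{\eps}+\log\frac1\eta\Big)\Big).
\]
\end{theorem}

The condition on $k$ follows from the assumptions of~\cite{BCSV}, since $k\le1/\eta$. Theorem~\ref{thm:detailed} below is stronger. It drops balancedness and replaces $n\log(1/\eta)$ by $\log(1/\mu_{\min})$, where $\mu_{\min}$ is the least positive value of $\mu$. For dense high-temperature Ising models this lowers the query complexity from $\widetilde O(n^{3/2}/\eps)$ to $O((n/\eps)\log(n/\eps))$; see Section~\ref{sec:app}.

Under TV distance the hypotheses can be weakened further, and $\log(1/\eps)$ disappears.

\begin{theorem}\label{thm:tv}
Every distribution on $[k]^n$ that satisfies approximate tensorization of variance with constant $C$ has an efficient identity tester under TV distance with query complexity $O(C\sqrt k\,n\log(Cn)/\eps^2)$.
\end{theorem}

With about $n^2$ queries, any sampling algorithm can take the place of a mixing condition.

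\begin{theorem}\label{thm:sampler}
Let $\mu$ be fully supported on $[k]^n$ and $\eta$-balanced. Given a sampler for $\mu$ with TV error at most $\eps^2/2$, there is an efficient identity tester under TV distance that makes
$O\big(\frac{\sqrt k\,n^2}{\eta\eps^2}\log\frac{n}{\eta\eps}\big)$
calls to the two oracles and the sampler.
\end{theorem}

Blanca et al.\ ask whether the low-temperature ferromagnetic Ising model has an efficient tester, even with the subcube oracle. Theorem~\ref{thm:sampler} gives one whenever the total coupling at each vertex is $O(\log n)$ (Corollary~\ref{cor:ferro}).

\medskip\noindent\textbf{Statistical lower bounds.}
Theorems~\ref{thm:main} and~\ref{thm:tv} cannot be improved in general, even by adaptive testers with unlimited computation.

\begin{theorem}\label{thm:lb}
For every $\gamma\in(0,1)$ there are $c,\eps_0,n_0>0$ such that the following holds. Let $n\ge n_0$, $C\ge1$ and $Ck\le n^{1-\gamma}$. There is a fully supported, $\frac1{2k}$-balanced distribution $\mu$ on $[k]^n$, satisfying approximate tensorization of entropy with constant $C$, such that for all $\eps\le\eps_0$ every identity tester for $\mu$ needs at least
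\[
c\,\frac{C\sqrt k\,n\log n}{\eps^2}\ \text{ queries under TV distance, and }\ c\,\frac{C\sqrt k\,n\log n}{\eps}\ \text{ queries under KL divergence.}
\]
For $C=1$, $\mu$ is the uniform distribution.
\end{theorem}

Thus uniformity testing on $\{0,1\}^n$ under TV distance takes $\Theta(n\log n/\eps^2)$ queries. A simple additional bound of $\Omega(n\log(1/\eta)/\eps)$ (Lemma~\ref{lem:spike}) completes the picture for KL divergence.

\begin{corollary}\label{cor:tight}
Fix $\gamma\in(0,1)$ and $a\ge1$. Suppose that $n$ is large, $Ck\le n^{1-\gamma}$, $e^{-n^a}\le\eta\le1/(2k)$ and $n^{-a}\le\eps\le\eps_0(\gamma)$. Then the worst-case query complexity of KL identity testing over the distributions in Theorem~\ref{thm:main} is
\[
\Theta\Big(\frac n\eps\Big(C\sqrt k\,\log n+\log\frac1\eta\Big)\Big),
\]
with constants depending only on $\gamma$ and $a$.
\end{corollary}

\section{Overview of Techniques}

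\subsection{Algorithmic results: Theorems~\ref{thm:main}--\ref{thm:sampler}}

We keep the localization step of~\cite{BCSV}, which for the uniform distribution goes back to~\cite{CCKLW}. If $\KL\pi\mu\ge\eps$, then the conditional distributions at a random coordinate have expected divergence at least $\eps/(Cn)$. One looks for this discrepancy at all dyadic scales, following Levin's work investment strategy~\cite[Section~8.2.4]{Gol}.

Earlier testers run a full one-dimensional KL test at every scale, so the price of small conditional probabilities multiplies all other costs. We separate three sources of divergence.
\begin{enumerate}
\item Configurations containing an extremely unlikely symbol are detected by the \gen{}. We remove them \emph{before} applying approximate tensorization. This is why $\log(1/\eta)$ is not multiplied by $C$.
\item Log-likelihood ratios up to about $\ln k$ are detected by a test whose cost does not involve $\eta$.
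\item Larger ratios can be checked one symbol at a time, and a full sample tells us which symbol to check.
\end{enumerate}
We avoid union bounds by repeating a local test only while it keeps raising alarms. This is a classical sequential device, used for finding biased coins in~\cite{CK,GM,JHR}. A version of Levin's strategy with a single logarithm is also stated in~\cite[Lemma~5.6]{AFL}.

For Theorem~\ref{thm:tv} we apply the variance inequality to truncations of $\sqrt{\pi/\mu}$. The spectral gap plays a similar role in the quantum state certification procedure of~\cite{HPS}. For Theorem~\ref{thm:sampler} we compare a sample from $\pi$ with a sample from $\mu$, as the pairwise testers of~\cite{CRS} do, but along a path of single-coordinate changes.

\subsection{Statistical lower bound: Theorem~\ref{thm:lb}}

The visible distribution consists of independent blocks of length about $Ck$. Each block has about $k$ statistics that fluctuate at constant scale, but move by only $O(1/C)$ when one coordinate changes. The hidden distribution tilts about $s$ random blocks by a Gaussian polynomial of large constant degree in these statistics.

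The large degree makes full samples nearly useless. A tilted block reveals little until it has been queried a number of times proportional to $s$, and the chance that a given block is tilted is also proportional to $s$. Each dyadic value of $s$ therefore requires its own budget of order $C\sqrt k\,n/\eps^2$, and there are $\Omega(\log n)$ values. The main difficulty is that all blocks share the same Gaussian coefficients, while the tester chooses its conditionings adaptively. We handle this by a Gaussian change of variables, which reduces the information in a query history to moments of a vector-valued martingale.

\section{Preliminaries}

\subsection{Coordinate conditional sampling oracle}

A \emph{context} is a pair $z=(i,x_{-i})$ with $i\in[n]$ and $x_{-i}\in[k]^{[n]\setminus\{i\}}$. Its \emph{line} is the set of $k$ configurations extending $x_{-i}$. Let $p_z$ and $q_z$ be the conditional distributions of coordinate $i$ under $\pi$ and $\mu$. The \coor{} answers $z$ with a sample from $p_z$.

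If the line has $\pi$-measure zero, the answer is arbitrary, and we count all divergences between $p_z$ and $q_z$ as zero. If it has $\mu$-measure zero, we let $q_z$ be uniform. We write $\pi'$ for the law of $(i,x_{-i})$ when $i$ is uniform and $x\sim\pi$.

\subsection{Divergences and entropy}

Let $\Ent_\nu(f)=\nu(f\ln f)-\nu(f)\ln\nu(f)$ and $\kl(s,t)=s\ln(s/t)-s+t$. We use the standard facts
\begin{equation}\label{eq:basic}
(\sqrt s-\sqrt t)^2\le\kl(s,t)\le\frac{(s-t)^2}{t},\qquad \Ent_\nu(f)=\inf_{t>0}\nu[\kl(f,t)].
\end{equation}
Let $H^2(p,q)=\sum_a(\sqrt{p(a)}-\sqrt{q(a)})^2\le2$. For $M\ge2$ define the \emph{truncated divergence}
\[
\Psi_M(p,q)=\sum_a\psi_a,\qquad \psi_a=p(a)\min\Big\{\ln\frac{p(a)}{q(a)},M\Big\}-p(a)+q(a).
\]
Each $\psi_a$ either equals $\kl(p(a),q(a))$ or is at least $p(a)+q(a)$. Hence
\begin{equation}\label{eq:psi}
\psi_a\ge\big(\sqrt{p(a)}-\sqrt{q(a)}\big)^2,\qquad H^2(p,q)\le\Psi_M(p,q)\le M .
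\end{equation}

Entropy tensorizes with constant $1$ over independent factors. In particular, approximate tensorization with constant $C$ is preserved by products. For mixtures we use the following fact.

\begin{lemma}[{\cite[Lemmas 11 and 12]{GHKO}}]\label{lem:mix}
Let $\mu=\E_\theta\,\mu_\theta$, where each $\mu_\theta$ satisfies approximate tensorization of entropy with constant $C$. For $f\ge0$,
\[
\Ent_\mu(f)=\E_\theta\Ent_{\mu_\theta}(f)+\Ent_\theta(\mu_\theta(f)),\qquad
\E_\theta\Ent_{\mu_\theta}(f)\le C\sum\nolimits_i\mu[\Ent_i(f)].
\]
\end{lemma}
\begin{proof}
The identity is immediate from the definition. Let $f_i=\mu(f\mid x_{-i})$. Approximate tensorization and~\eqref{eq:basic} give $\Ent_{\mu_\theta}(f)\le C\sum_i\mu_\theta[\kl(f,f_i)]$. Now average over $\theta$.
\end{proof}

\subsection{Sequential checks}\label{sec:checks}

A \emph{check} is a procedure that draws a fixed number of full samples and makes a possibly infinite number of coordinate queries. Its \emph{cost} is the expected number of coordinate queries when $\pi=\mu$. It \emph{catches} $\pi$ if, under $\pi$, it makes infinitely many queries with probability at least $2/3$.

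Suppose that several checks have total cost at most $Q$. To \emph{run them with a budget} is to run them in turn, answering No once more than $5Q$ coordinate queries are requested, and Yes if they all finish. By Markov's inequality this rejects $\mu$ with probability at most $1/5$. If one of the checks catches $\pi$, it rejects $\pi$ with probability at least $2/3$.

Let $T$ be a randomized test that makes at least one query and may raise an alarm. The procedure $\Confirm(T)$ repeats $T$ independently until the runs without an alarm outnumber those with one.

\begin{lemma}\label{lem:confirm}
If $T$ raises an alarm with probability $b\le1/3$, then the expected number of queries of $\Confirm(T)$ is at most three times that of $T$. If $b\ge2/3$, then $\Confirm(T)$ runs forever with probability at least $1/2$.
\end{lemma}
\begin{proof}
This is gambler's ruin. For $b<1/2$ the expected number of runs is $1/(1-2b)$, and Wald's identity applies. For $b>1/2$ the probability of stopping is $(1-b)/b$.
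\end{proof}

\section{Optimal Testing via Approximate Tensorization}

We prove the following more precise form of Theorem~\ref{thm:main}. As in~\cite{BCSV}, KL testing assumes that the support of $\mu$ contains that of $\pi$, written $\pi\ll\mu$.

\begin{theorem}\label{thm:detailed}
Let $\mu$ satisfy approximate tensorization of entropy with constant $C$, and let $\Lambda\ge\ln(1/\mu_{\min})$ be given. There is an efficient identity tester under KL divergence, for hidden distributions $\pi\ll\mu$, that makes
\[
O\Big(\frac{C\sqrt k\,n}{\eps}\log\frac{Cn\log_2k}{\eps}\Big)
\quad\text{and}\quad
O\Big(\frac{Cn}{\eps}\log\frac{Cnk}{\eps}+\frac\Lambda\eps\Big)
\]
calls to the \coor{} and the \gen{}, respectively.
\end{theorem}

If $\mu$ is fully supported and $\eta$-balanced, the chain rule gives $\mu_{\min}\ge\eta^n$, so Theorem~\ref{thm:main} follows. For an $\eta$-balanced $\mu$ with hard constraints one can take $\Lambda=Cn\ln(1/\eta)$, by applying approximate tensorization to the indicator of a point.

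\subsection{Algorithm}

Put $M=3+\ln k$ and $\Psi(z)=\Psi_M(p_z,q_z)$. For $z=(i,x_{-i})$ let $L_i(x)=\ln(p_z(x_i)/q_z(x_i))$. For an integer $J\ge1$ define
\[
\Xi_J=\E_{x\sim\pi,\,i}\min\{(L_i(x)-M)_+,\,J\},\qquad
\RR_J=\{x:\ q_{(i,x_{-i})}(x_i)<e^{-J}\text{ for some }i\},
\]
where $i$ is uniform in the expectation. Our first lemma separates the three sources of divergence.

\begin{lemma}\label{lem:split}
Under the hypotheses of Theorem~\ref{thm:detailed},
\[
\KL\pi\mu\le(\Lambda+2Cn)\,\pi(\RR_J)+Cn\big(2\,\E_{z\sim\pi'}\Psi(z)+\Xi_J\big).
\]
\end{lemma}
\begin{proof}
Let $f=\pi/\mu$ on the support of $\mu$, and let $f'=f\,\one[x\notin\RR_J]$. Since $\mu(f')\le1$ and $\ln f\le\Lambda$,
\[
\Ent_\mu(f')\ge\mu(f'\ln f')\ge\KL\pi\mu-\Lambda\pi(\RR_J).
\]
Fix a line of positive $\mu$-measure, with context $z$, and let $\bar f$ be the ratio of its $\pi$-measure to its $\mu$-measure. If $\bar f=0$, then $f'$ vanishes on the line. Otherwise $f=\bar f\,p/q$ on the line, where $p=p_z$ and $q=q_z$. Let $A$ be the set of symbols that complete $z$ to a point of $\RR_J$. Taking $t=\bar f$ in~\eqref{eq:basic},
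\[
\Ent_q(f')\le\bar f\Big(\sum_{a\notin A}\kl(p(a),q(a))+\sum_{a\in A}q(a)\Big).
\]
For $a\in A$, \eqref{eq:psi} gives $q(a)\le2p(a)+2\psi_a$. For $a\notin A$ we have $\ln(p(a)/q(a))\le J$, and therefore
\[
\kl(p(a),q(a))=\psi_a+p(a)\min\Big\{\Big(\ln\frac{p(a)}{q(a)}-M\Big)_+,J\Big\}.
\]
The factor $\bar f$ turns an average over lines under $\mu$ into one under $\pi$. Thus
\[
\frac1n\sum\nolimits_i\mu[\Ent_i(f')]\le2\,\E_{\pi'}\Psi+\Xi_J+2\pi(\RR_J),
\]
and approximate tensorization for $f'$ finishes the proof.
\end{proof}

The last two terms of the bound in Lemma~\ref{lem:split} are handled by two checks, which we construct in Section~\ref{sec:twochecks}.

\begin{lemma}\label{lem:local}
Let $0<\rho\le R\le M$. Suppose that we can draw independent random contexts $z$, whose lines have positive measure when $\pi=\mu$. There is a check $\Local(\rho,R)$ that draws $O(R/\rho)$ contexts, has cost $O\big(\frac{\sqrt k}{\rho}\log\frac{2R}\rho\big)$, and catches every $\pi$ with $\E_z\min\{\Psi(z),R\}\ge\rho$.
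\end{lemma}

Except in Section~\ref{sec:sampler}, the contexts are drawn from $\pi'$, using one full sample each.

\begin{lemma}\label{lem:ratio}
Let $\rho\in(0,1]$. There is a check $\Ratio(\rho,J)$ that draws $O(J/\rho)$ full samples, has cost $O(1/\rho)$, and catches every $\pi\ll\mu$ with $\Xi_J\ge\rho$.
\end{lemma}

\begin{algorithm}[ht]
\caption{Identity testing under KL divergence}\label{alg:main}
$\rho\gets\eps/(6Cn)$,\quad $m\gets\lceil6(\Lambda+2Cn)/\eps\rceil$,\quad $J\gets\lceil\ln(10nkm)\rceil$\;
Draw $m$ full samples, and answer No if one of them lies in $\RR_J$\;
Run $\Local(\rho,M)$ and $\Ratio(\rho,J)$ with a budget, and return the answer\;
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:detailed}]
We analyze Algorithm~\ref{alg:main}. Since $\mu(\RR_J)\le nke^{-J}\le1/(10m)$, it rejects $\mu$ with probability at most $1/10+1/5<1/3$.

Suppose that $\KL\pi\mu\ge\eps$. By Lemma~\ref{lem:split}, at least one of
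\[
(\Lambda+2Cn)\,\pi(\RR_J)\ge\eps/2,\qquad \E_{\pi'}\Psi\ge\rho,\qquad \Xi_J\ge\rho
\]
holds. In the first case Line~2 rejects with probability at least $1-e^{-3}$. In the other cases one of the checks catches $\pi$.

The number of coordinate queries is $O((\sqrt k/\rho)\log(2M/\rho))$, and the number of full samples is $m+O((M+J)/\rho)$. The stated bounds follow because $J=O\big(\log(Cnk/\eps)+\Lambda/(Cn)\big)$.
\end{proof}

\subsection{Identity testing for truncated KL divergence on a general domain}

In this subsection $M\ge2$ is arbitrary. We combine a linear statistic with a regularized form of the $\chi^2$ statistic of~\cite{ADK,DKW}.

\begin{lemma}\label{lem:onedim}
Let $q$ be a known distribution on $[k]$, and let $0<\Delta\le M$. There is an efficient test $T_\Delta$ that draws $O((\sqrt k+M)/\Delta)$ samples from an unknown $p$ in expectation. It raises an alarm with probability at most $1/3$ if $p=q$, and with probability at least $2/3$ if $\Psi_M(p,q)\ge\Delta$.
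\end{lemma}
\begin{proof}
Set $\lambda=\Delta/(100k)$ and $\bar q(a)=q(a)+\lambda$. Define
\[
D=\sum_a\frac{(p(a)-q(a))^2}{\bar q(a)},\qquad Y(a)=\min\Big\{M,\ln\frac{\bar q(a)}{q(a)}\Big\}.
\]
We drop the argument $a$. If $Y<M$, then $\psi_a\le\kl(p,q)=\kl(p,\bar q)+pY-\lambda$. If $Y=M$, then $q\le\lambda$ and $\psi_a\le pY+\lambda$. Also $0\le\kl(p,\bar q)\le2(p-q)^2/\bar q+2\lambda$ by~\eqref{eq:basic}. Summing over $a$,
\[
\Psi_M(p,q)\le2D+3k\lambda+\E_pY .
\]
So $\Psi_M(p,q)\ge\Delta$ implies that $\E_pY\ge2\Delta/5$ or $D\ge\Delta/4$. Let $m=\lceil c_1(\sqrt k+M)/\Delta\rceil$ for a large absolute constant $c_1$. The test has two parts, either of which may raise the alarm.

The first part draws $m$ samples and raises the alarm if the empirical mean of $Y$ is at least $\Delta/5$. Since $\E_qY\le k\lambda$, this has probability at most $1/20$ when $p=q$. If $\E_pY\ge2\Delta/5$, then $\Var_pY\le M\,\E_pY$ and Chebyshev's inequality bound the probability of no alarm by $10M/(m\Delta)$.

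The second part draws $\mathrm{Poisson}(m)$ samples, with counts $N_a$, and raises the alarm if
\[
Z=\sum_a\frac{(N_a-mq(a))^2-N_a}{\bar q(a)}\ \ge\ \frac{m^2\Delta}8 .
\]
The counts are independent Poisson variables, so $\E Z=m^2D$ and
\[
\Var Z=\sum_a\frac{2m^2p^2+4m^3p(p-q)^2}{\bar q^{\,2}}\le4m^2\Big(k+\frac D\lambda\Big)+4m^3D\Big(1+\sqrt{D/\lambda}\Big).
\]
Here we used $p/\bar q\le1+|p-q|/\bar q$ and $\sum_a(p-q)^2/\bar q^{\,2}\le D/\lambda$. If $p=q$ or $D\ge\Delta/4$, Chebyshev's inequality bounds the error probability of this part by $O\big(k/(m\Delta)^2+\sqrt k/(m\Delta)\big)$. For large $c_1$ each of the error probabilities above is at most $1/10$.
\end{proof}

If $\min_aq(a)\ge\eta$ and $M=2+\ln(1/\eta)$, then $\Psi_M$ is the KL divergence. After truncating the Poisson variable, we obtain a one-dimensional KL tester with
\begin{equation}\label{eq:onedimKL}
O\big((\sqrt k+\log(1/\eta))/\eps\big)
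\end{equation}
samples. The corresponding bound in~\cite[Theorem~24]{GHKO} is $O(\sqrt k\log(1/\eta)/\eps)$.

\subsection{The two checks: proofs of Lemmas~\ref{lem:local} and~\ref{lem:ratio}}\label{sec:twochecks}

We return to $M=3+\ln k$, so that $T_\Delta$ uses $O(\sqrt k/\Delta)$ samples in expectation.

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Let $j\ge0$ range over the integers with $\Delta_j:=2^{j-1}\rho\le R$. For each $j$, draw $2^{j+2}$ contexts $z$, and on each of them run $\Confirm(T_{\Delta_j})$ for the pair $p_z,q_z$. By Lemma~\ref{lem:confirm}, each value of $j$ costs $O(\sqrt k/\rho)$.

Every $y\in[0,R]$ satisfies $y\le\Delta_0+\sum_j\Delta_j\one[y\ge\Delta_j]$. The hypothesis therefore gives $\sum_j2^j\Pr(\Psi(z)\ge\Delta_j)\ge1$. A trial at scale $j$ runs forever with probability at least $\frac12\Pr(\Psi(z)\ge\Delta_j)$, whatever happened before it. Hence all trials finish with probability at most $e^{-2}$.
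\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ratio}]
Draw $\lceil12J/\rho\rceil$ independent pairs $(x,i)$, with $x\sim\pi$ and $i$ uniform. For $j=0,\dots,J-1$, examine the first $N_j=\lceil12\min\{2^j,J\}/\rho\rceil$ pairs as follows. Write $z=(i,x_{-i})$ and $q=q_z(x_i)$. If $q>e^{-M-j}$, do nothing. Otherwise apply $\Confirm$ to the test that queries $z$ exactly $\lceil2e^{-M-j}/q\rceil\le3e^{-M-j}/q$ times, and raises an alarm if some answer equals $x_i$.

If $\pi=\mu$, the alarm has probability at most $3e^{-M}<1/3$, and $\E[1/q]\le k$. A pair at level $j$ thus costs at most $9ke^{-M-j}\le e^{-j}$. The total cost is at most $\sum_jN_je^{-j}=O(1/\rho)$.

For soundness, note that
\[
\min\{y_+,J\}\le\sum_{j<J}\one[y\ge j]\qquad\text{and}\qquad\sum_{j<J}\frac1{\min\{2^j,J\}}\le3 .
\]
So if $\Xi_J\ge\rho$, some level $j$ has $\Pr(L_i(x)\ge M+j)\ge4/N_j$. On this event $q\le e^{-M-j}p_z(x_i)$, so the pair is tested and the alarm has probability at least $1-e^{-2}>2/3$. By Lemma~\ref{lem:confirm}, all trials of this level finish with probability at most $(1-2/N_j)^{N_j}\le e^{-2}$.
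\end{proof}

\subsection{Applications}\label{sec:app}

For constant $C$, $k$ and $\eta$, Theorem~\ref{thm:detailed} gives $O((n/\eps)\log(n/\eps))$ queries. This covers the product distributions, sparse Ising models and Dobrushin systems treated in~\cite{BCSV}. We give two further applications.

\medskip\noindent\textbf{Dense Ising models.}
Let $\mu(x)\propto\exp(\frac12\ip x{Ax}+\ip hx)$ on $\{\pm1\}^n$, where $0\preceq A\preceq(1-\delta)I$ for a fixed $\delta>0$ and $\|h\|_\infty=O(1)$. Approximate tensorization of entropy holds with a constant depending only on $\delta$~\cite{AJKPV,Lee}. Conditional probabilities can be as small as $e^{-\Theta(\sqrt n)}$, so~\eqref{eq:ghko} gives $\widetilde O(n^{3/2}/\eps)$ queries. The subcube tester of~\cite{BCSV} has the same complexity. However, $\ln(1/\mu_{\min})\le n\ln2+n/2+2\|h\|_1=O(n)$. Theorem~\ref{thm:detailed} therefore gives $O((n/\eps)\log(n/\eps))$ queries.

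\medskip\noindent\textbf{Mixtures.}
The improvement carries over to the setting of~\cite{GHKO}, using their idea of testing the posterior weights.

\begin{corollary}
Let $\mu=\sum_{c=1}^rw_c\mu_c$, where $w_c\ge w_*>0$ and each $\mu_c$ satisfies approximate tensorization of entropy with constant $C$. Suppose that the posterior probabilities $w_c\mu_c(x)/\mu(x)$ can be evaluated. Then the conclusion of Theorem~\ref{thm:detailed} holds for $\mu$ with $O((\sqrt r+\log(1/w_*))/\eps)$ additional full samples.
\end{corollary}
\begin{proof}
Take $f,f'$ as in Lemma~\ref{lem:split}, and put $\tilde w_c=w_c\mu_c(f)$ and $w'_c=w_c\mu_c(f')$. Then $w'\le\tilde w$ and $\sum_c(\tilde w_c-w'_c)=\pi(\RR_J)$. We can sample from $\tilde w$ by drawing $x\sim\pi$ and then $c$ from the posterior.

For $s'\le s$ we have $\kl(s',t)\le4\,\kl(s,t)+4(s-s')$. For $s'\ge t$ this is monotonicity, and for $s'<t$ it follows from $\kl(s',t)\le2(\sqrt t-\sqrt{s'})^2$ and~\eqref{eq:basic}. By Lemma~\ref{lem:mix} and~\eqref{eq:basic}, the bound of Lemma~\ref{lem:split} thus holds with the extra term
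\[
\sum\nolimits_c\kl(w'_c,w_c)\le4\KL{\tilde w}{w}+4\pi(\RR_J).
\]
Test $\tilde w=w$ against $\KL{\tilde w}w\ge\eps/8$ using~\eqref{eq:onedimKL}, and run Algorithm~\ref{alg:main} with parameters $\eps/2$ and $\Lambda+4$. Amplify both tests to error $1/6$, and reject if either does.
\end{proof}

\subsection{Identity testing for TV distance}

\begin{proof}[Proof of Theorem~\ref{thm:tv}]
Let $j\ge0$ range over the integers with $\tau_j:=2^{j-4}\eps\le1/4$, and put $\rho_j=2^{j/2-16}\eps^2/(Cn)$. The tester draws $\lceil200/\eps\rceil$ full samples and rejects if one lies outside the support of $\mu$. It then runs $\Local(\eps/(100Cn),2)$ and all the checks $\Local(\rho_j,\tau_j^2)$ with a budget. It rejects $\mu$ with probability at most $1/5$. Its query complexity is
\[
O\Big(\frac{C\sqrt k\,n}{\eps}\log\frac{Cn}\eps+\frac{C\sqrt k\,n}{\eps^2}\sum_{j\ge0}2^{-j/2}\big(j+\log(Cn)\big)\Big)=O\Big(\frac{C\sqrt k\,n\log(Cn)}{\eps^2}\Big).
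\]

Suppose that $\TV(\pi,\mu)\ge\eps$. Let $u=\sqrt{\pi/\mu}$ on the support of $\mu$, and let $b$ be the $\pi$-measure of the complement of the support. With $\bar f$ as in Lemma~\ref{lem:split}, on each line we have
\begin{equation}\label{eq:line}
\Var_{q_z}(u)\le q_z\Big[\Big(u-\sqrt{\bar f}\Big)^2\Big]\le\bar fH^2(p_z,q_z),\qquad q_z(u^2)\le\bar f .
\end{equation}
In particular $\Var_\mu(u)\le Cn\,\E_{\pi'}H^2(p_z,q_z)$. If $b\ge\eps/100$, the first step rejects with probability at least $1-e^{-2}$. If $\Var_\mu(u)\ge\eps/100$, the first check catches $\pi$ by~\eqref{eq:psi}. So assume that both quantities are below $\eps/100$.

Let $u_0$ be a median of $u$ under $\mu$, and let $W=|u-u_0|$. A median is within one standard deviation of the mean, and $\mu(u)^2=1-b-\Var_\mu(u)$. Hence $u_0\in[1/2,3/2]$ and $\mu(W^2)\le\eps/50$. Since $\mu(u^2)=1-b$,
\[
2\eps\le b+\mu|u^2-1|\le2b+2\mu|u^2-u_0^2|\le2b+6\mu(W)+2\mu(W^2).
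\]
Thus $\mu(W)\ge0.3\eps$. Pointwise, $W\le\tau_0+\sum_j\tau_j\one[W\ge\tau_j]+4W^2$, and so $\sum_j\tau_j\,\mu(W\ge\tau_j)\ge\eps/8$. As $\sum_j2^{-j/2}<4$, there is a $j$ with $\tau_j\,\mu(W\ge\tau_j)\ge2^{-j/2-5}\eps$.

Let $\tilde u$ be $u$ clipped to $[u_0-\tau_j,u_0+\tau_j]$. It also has median $u_0$, so
\[
\Var_\mu(\tilde u)\ge\tfrac12\mu[(\tilde u-u_0)^2]\ge\tfrac12\tau_j^2\,\mu(W\ge\tau_j)\ge2^{j/2-10}\eps^2 .
\]
On a line, clipping does not increase the variance. Moreover $\tilde u$ is constant on $\{u\le1/4\}$, so~\eqref{eq:line} gives $\Var_{q_z}(\tilde u)\le4\tau_j^2\,q_z(u>1/4)\le64\tau_j^2\bar f$. Approximate tensorization of variance now yields
\[
2^{j/2-10}\eps^2\le64\,Cn\,\E_{\pi'}\min\{H^2(p_z,q_z),\tau_j^2\}.
\]
By~\eqref{eq:psi}, $\Local(\rho_j,\tau_j^2)$ catches $\pi$.
\end{proof}

\section{Identity Testing When Approximate Tensorization Fails}\label{sec:sampler}

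We now change the distribution of the contexts, so that it can cross bottlenecks of $\mu$.

\begin{proof}[Proof of Theorem~\ref{thm:sampler}]
Draw $x\sim\pi$, and draw $y$ independently from the sampler. Let $x^{(i)}=(y_1,\dots,y_i,x_{i+1},\dots,x_n)$, and let $z_i$ be the context at coordinate $i$ whose line contains $x^{(i-1)}$ and $x^{(i)}$. Our random context is $z_i$ for a uniform $i$. The tester runs $\Local(\eta\eps^2/(8n^2),2)$ with a budget. Only soundness needs proof.

Suppose that $\TV(\pi,\mu)\ge\eps$, and let $u=\sqrt{\pi/\mu}$. For an exact sampler,
\[
\E\big(1-u(y)/u(x)\big)_+^2=\E_{x,y\sim\mu}(u(x)-u(y))_+^2=\Var_\mu(u)=1-\mu(u)^2\ge\eps^2 .
\]
The last step is Cauchy--Schwarz applied to $\mu(|u-1|\,|u+1|)$. With the approximate sampler, the left side is at least $\eps^2/2$.

Let $\sigma$ be the first index with $u(x^{(\sigma)})=0$, or $n$ if there is none. For $i\le\sigma$ the line of $z_i$ has positive $\pi$-measure. Put $h_i=H(p_{z_i},q_{z_i})/\sqrt\eta$. Then $|\sqrt{p_{z_i}(a)/q_{z_i}(a)}-1|\le h_i$ for all $a$, which gives $u(x^{(i)})/u(x^{(i-1)})\ge1-2h_i$. Consequently
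\[
\Big(1-\frac{u(y)}{u(x)}\Big)_+\le\sum_{i\le\sigma}\Big(1-\frac{u(x^{(i)})}{u(x^{(i-1)})}\Big)_+\le2\sum_{i\le\sigma}h_i .
\]
Squaring and using Cauchy--Schwarz, we get $\eps^2/2\le(4n^2/\eta)\,\E_zH^2(p_z,q_z)$. By~\eqref{eq:psi} and Lemma~\ref{lem:local}, the check catches $\pi$.
\end{proof}

\begin{corollary}\label{cor:ferro}
Let $\mu(x)\propto\exp(\sum_{u<v}\beta_{uv}x_ux_v)$ on $\{\pm1\}^n$, with $\beta_{uv}=\beta_{vu}\ge0$ and $\max_v\sum_u\beta_{uv}=O(\log n)$. Then $\mu$ has identity testers under TV distance and under KL divergence that run in time $\mathrm{poly}(n,1/\eps)$.
\end{corollary}
\begin{proof}
Here $\eta\ge n^{-O(1)}$. Every zero-field ferromagnetic Ising model can be sampled with TV error $\delta$ in time $\mathrm{poly}(n,1/\delta)$~\cite{JS,RW}. This gives the TV tester. For KL divergence, $f\ln f\le(f-1)(1+\ln f)$ for $f\ge1$ implies $\KL\pi\mu\le(1+n\ln(1/\eta))\,\TV(\pi,\mu)$.
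\end{proof}

\section{Statistical Lower Bounds}

Sections~\ref{sec:visible}--\ref{sec:history} prove Theorem~\ref{thm:lb}. By Pinsker's inequality it suffices to treat TV distance. We fix $\gamma$, and $o(1)$ denotes a quantity that tends to zero as $n\to\infty$, uniformly in the other parameters. For vectors and tensors, $|\cdot|$ is the Euclidean norm.

We use two standard inequalities.
\begin{itemize}
\item \emph{Matrix Bernstein inequality}~\cite[Theorem~1.6]{Tropp}. Let $Z_t$ be independent centered $p\times p$ matrices with $\|Z_t\|\le R$. Suppose that $\|\sum_t\E Z_tZ_t^{\top}\|$ and $\|\sum_t\E Z_t^{\top}Z_t\|$ are at most $\sigma^2$. Then $\Pr(\|\sum_tZ_t\|\ge y)\le2p\exp\big(-\frac{y^2/2}{\sigma^2+Ry/3}\big)$.
\item \emph{Burkholder's inequality}~\cite{Bur}. Martingale differences $v_t$ in a Euclidean space satisfy $\E|\sum_tv_t|^4\le81\,\E(\sum_t|v_t|^2)^2$.
\end{itemize}

\subsection{The visible distribution}\label{sec:visible}

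Let $K=\lfloor k/2\rfloor$. Identify the alphabet with the vectors $\pm e_1,\dots,\pm e_K\in\R^K$, together with $0$ if $k$ is odd. For $\theta\in[-1/2,1/2]^K$ let $\nu_\theta(a)=(1+\ip\theta a)/k$. Put $r=\max\{1,\lfloor C/9\rfloor\}$ and $\ell=rK$, so that $C/18\le r\le C$. Define a distribution on $\ell$ coordinates by
\[
\nu=\int_{[-1/2,1/2]^K}\nu_\theta^{\otimes\ell}\,d\theta\quad\text{if }C\ge9,\qquad\nu=\text{uniform}\quad\text{if }C<9 .
\]
Under $\mu$, the coordinates form $N=\lfloor n/\ell\rfloor$ independent \emph{blocks} with law $\nu$, and any remaining coordinates are independent and uniform. Note that $N\ge n^\gamma$ and $N\ell\ge n/2$. Each $q_z$ is an average of distributions $\nu_\theta$, so
\begin{equation}\label{eq:flat}
\frac1{2k}\le q_z(a)\le\frac3{2k}.
\end{equation}

The next lemma is a two-scale argument in the style of~\cite{GOVW,CM}, with a modified logarithmic Sobolev inequality of the kind studied in~\cite{GGM}.

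\begin{lemma}\label{lem:gadget}
The distribution $\mu$ satisfies approximate tensorization of entropy with constant $C$.
\end{lemma}
\begin{proof}
It suffices to take $C\ge9$ and prove the inequality for $\nu$ with constant $1+8r$. By continuity we may assume $f>0$. Let $F(\theta)=\nu_\theta^{\otimes\ell}(f)$ and $\mathcal E=\int\Ent_{\nu_\theta^{\otimes\ell}}(f)\,d\theta$. By Lemma~\ref{lem:mix}, it is enough to show that $\Ent_\theta(F)\le8r\mathcal E$.

Let $\zeta(y)=\max_{|\lambda|\le1}(2\lambda y-\lambda^2)$. This convex function equals $y^2$ for $|y|\le1$ and $2|y|-1$ otherwise. Let $G>0$ be smooth on an interval of length one, with $\int G=1$. Then $|G-1|\le\omega:=\int|G'|$, and two applications of Jensen's inequality give
\[
\Ent(G)\le\ln\int G^2\le\ln(1+\omega^2)\le\zeta(\omega)\le\int G\,\zeta(G'/G).
\]
The outer inequality is homogeneous in $G$. Tensorizing it over the coordinates of $\theta$,
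\begin{equation}\label{eq:mlsi}
\Ent_\theta(F)\le\int F\sum\nolimits_c\zeta(\partial_c\ln F)\,d\theta .
\end{equation}

Fix $\theta$, and let $\tilde\nu=f\nu_\theta^{\otimes\ell}/F(\theta)$. Then $\nabla\ln F=\E_{\tilde\nu}S$, where $S=\sum_{i\le\ell}x_i/(1+\ip\theta{x_i})$. Let $\lambda\in[-1,1]^K$. Under $\nu_\theta^{\otimes\ell}$, the variable $\ip\lambda S/(4r)$ is a sum of $\ell$ independent centered terms. Each is at most $1$ in absolute value and has second moment at most $|\lambda|^2/(4r^2k)$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
\[
\ln\E_{\nu_\theta^{\otimes\ell}}\,e^{\ip\lambda S/(4r)}\le\frac{\ell|\lambda|^2}{4r^2k}\le\frac{|\lambda|^2}{8r}.
\]
The variational formula for KL divergence now gives $2\ip\lambda{\nabla\ln F}-|\lambda|^2\le8r\KL{\tilde\nu}{\nu_\theta^{\otimes\ell}}$. Maximizing over $\lambda$, we get $F\sum_c\zeta(\partial_c\ln F)\le8r\,\Ent_{\nu_\theta^{\otimes\ell}}(f)$. Substituting in~\eqref{eq:mlsi} completes the proof.
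\end{proof}

For a block $B$ and $c\in[K]$, let $\xi_{B,c}(x)$ be the number $\frac1r\sum_{i\in B}\ip{x_i}{e_c}$ clipped to $[-1,1]$.

\begin{lemma}\label{lem:xi}
Under $\mu$ the variables $\xi_{B,c}$ are centered and uncorrelated, and $\E\xi_{B,c}^2\ge c_0$ for an absolute constant $c_0\in(0,1)$.
\end{lemma}
\begin{proof}
Exchanging the symbols $e_c$ and $-e_c$ within $B$ preserves $\mu$, negates $\xi_{B,c}$, and fixes the other variables. This proves the first two claims.

Let $X$ be the unclipped sum. If $C\ge9$, then $\E[X\mid\theta]=2K\theta_c/k$, so $\E X^2\ge(2/3)^2/12$. If $C<9$, then $\E X^2=2K/k\ge2/3$. In both cases $r|X|$ is at most a binomial variable of mean at most $r$, so $\E X^4\le15$. The Paley--Zygmund inequality gives the last claim.
\end{proof}

\subsection{The hidden distributions}

Let $d'=\lceil9/\gamma\rceil$, $d=2d'+1$ and $\alpha=(8\eps/c_0^d)^2$. We assume $\eps\le c_0^d/8$, so that $\alpha\le1$. Let $\mathcal S$ be the set of powers of two in $[N^{1/3},N^{2/3}]$. For large $n$ we have $|\mathcal S|\ge(\gamma/3)\ln n$. The hidden distribution is generated as follows.
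\begin{enumerate}
\item Choose $s\in\mathcal S$ uniformly and put $D=sK$. Then $D\le n$ and $D^{d'}\ge n^3$.
\item Choose disjoint sets $S_1,\dots,S_d$ of $s$ blocks each, uniformly at random. These blocks are \emph{active}. We call $(s,S_1,\dots,S_d)$ the \emph{layout}. Define
\[
\varphi_j(x)=D^{-1/2}\big(\xi_{B,c}(x)\big)_{B\in S_j,\,c\in[K]}\in\R^D,\qquad
\Phi(x)=\sqrt\alpha\,\varphi_1(x)\otimes\dots\otimes\varphi_d(x).
\]
\item Choose a standard Gaussian tensor $g\in(\R^D)^{\otimes d}$, and set
\[
w_g(x)=\exp\big(\ip g{\Phi(x)}-\tfrac12|\Phi(x)|^2\big),\qquad Z_g=\mu(w_g),\qquad\pi_g=\mu\,w_g/Z_g .
\]
\end{enumerate}

Fix the layout. Under $\mu$ the vectors $\varphi_j$ are independent and centered, with $|\varphi_j|\le1$ and $\E\varphi_j\varphi_j^\top\preceq I/D$. Together with Lemma~\ref{lem:xi}, this gives
\begin{equation}\label{eq:Phi}
|\Phi|^2\le\alpha,\qquad\mu(\Phi)=0,\qquad\mu(\Phi\Phi^\top)\preceq\alpha D^{-d}I,\qquad\mu(|\Phi|^2)\ge c_0^d\alpha .
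\end{equation}
Using $e^t\le1+t+t^2$ for $|t|\le1$, we deduce that for every configuration $y$,
\begin{equation}\label{eq:mgf}
\E_{x\sim\mu}\,e^{\ip{\Phi(x)}{\Phi(y)}}\le1+\alpha^2D^{-d}.
\end{equation}

\begin{lemma}\label{lem:far}
With probability $1-o(1)$, $\TV(\pi_g,\mu)\ge\eps$.
\end{lemma}
\begin{proof}
Let $Y(g)=\mu|w_g-1|$, so that $2\TV(\pi_g,\mu)\ge Y(g)-|Z_g-1|$. We have $\E Z_g=1$, and $\Var Z_g\le\alpha^2D^{-d}$ by~\eqref{eq:mgf}.

For fixed $x$, $\E_g|w_g(x)-1|$ is twice the TV distance between $\mathcal N(0,1)$ and $\mathcal N(|\Phi(x)|,1)$. This is at least $|\Phi(x)|/2$. Hence $\E Y\ge c_0^d\sqrt\alpha/2$ by~\eqref{eq:Phi}. By Cauchy--Schwarz and~\eqref{eq:Phi}, $|\nabla Y|^2\le\mu(w_g^2)\,\alpha D^{-d}$ almost everywhere. Since $\E\mu(w_g^2)\le e$, the Gaussian Poincar\'e inequality gives $\Var Y\le e\alpha D^{-d}$. By Chebyshev's inequality, $Y-|Z_g-1|\ge c_0^d\sqrt\alpha/4=2\eps$ with probability $1-o(1)$.
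\end{proof}

\subsection{Removing the full samples}

Let $\kappa\in(0,1)$ be a small constant depending on $\gamma$, and consider a tester with at most
\[
m=\big\lfloor\kappa\sqrt K\,r\,n\ln n/\alpha\big\rfloor
\]
queries. For large $n$ we have $m\alpha\le n^2$. We may assume that the tester first receives $m$ full samples $X=(x^1,\dots,x^m)$ and then makes at most $m$ coordinate queries. Put $U=\sum_t\Phi(x^t)$. We compare three experiments, each of which starts by choosing the layout.
\begin{itemize}
\item \emph{Null:} $X\sim\mu^{\otimes m}$, and coordinate queries are answered from $\mu$.
\item \emph{Real:} $g\sim\mathcal N(0,I)$, then $X\sim\pi_g^{\otimes m}$, and coordinate queries are answered from $\pi_g$.
\item \emph{Planted:} $X\sim\mu^{\otimes m}$, then $g\sim\mathcal N(U,I)$, and coordinate queries are answered from $\pi_g$.
\end{itemize}
Exchanging the order in which the disorder and the samples are drawn is the planting technique from the study of random constraint satisfaction problems~\cite{AC}.

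\begin{lemma}\label{lem:plant}
The real and planted experiments are at TV distance $o(1)$.
\end{lemma}
\begin{proof}
It suffices to compare the laws of $(g,X)$ for a fixed layout. The planted density divided by the real density is $Z_g^m\exp(-\sum_{t<t'}\ip{\Phi(x^t)}{\Phi(x^{t'})})$. In the planted experiment the sum has mean zero. So the KL divergence of the planted law from the real law is $m\,\E\ln Z_g\le m\ln\E Z_g$, with expectations in the planted experiment. By~\eqref{eq:mgf},
\[
\E Z_g=\E_{y\sim\mu}\E_X\,e^{\ip U{\Phi(y)}}\le(1+\alpha^2D^{-d})^m .
\]
The divergence is thus at most $m^2\alpha^2D^{-d}\le n^{-2}$, and Pinsker's inequality applies.
\end{proof}

The tester knows $X$ and may choose contexts that depend on it. We therefore need to control the shift $U$ on all lines at once. A \emph{slice} of a tensor is obtained by fixing one of its $d$ indices. We view it as a $D^{d'}\times D^{d'}$ matrix, by splitting the remaining indices into the first $d'$ and the last $d'$. Given the layout, call $X$ \emph{good} if every slice of $U$ has operator norm at most $(\ln n)^2/\sqrt D$.

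\begin{lemma}\label{lem:good}
If $X\sim\mu^{\otimes m}$, then $X$ is good with probability $1-o(1)$.
\end{lemma}
\begin{proof}
A slice of $U$ is a sum of $m$ independent centered matrices of the form $\sqrt\alpha\,b\,yy'^{\top}$. Here $|b|\le D^{-1/2}$, and $y,y'$ have norm at most $1$ and second moment matrices at most $D^{-d'}I$. The matrix Bernstein inequality applies with $R=D^{-1/2}$ and $\sigma^2=1/D\ge m\alpha D^{-1-d'}$. A given slice is therefore too large with probability at most $2n^{d'}e^{-\Omega(\ln^2n)}$. There are $dD\le dn$ slices.
\end{proof}

\subsection{Adaptive query histories: proof of Theorem~\ref{thm:lb}}\label{sec:history}

Fix the tester's random coins, the layout and a good $X$. In the planted experiment write $g=U+g'$, where $g'$ is a standard Gaussian tensor. Set
\[
\beta=\frac{4\alpha}{r^2D},\qquad h_0=2(\ln n)^2\sqrt{\beta/D},\qquad t^*=\frac{\sqrt K}{\beta}.
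\]
Since $\beta\le4/D$, we have $\beta\le h_0=o(1)$. For an active block $B\in S_j$, let $P_B$ be the orthogonal projection onto the tensor entries whose $j$-th index lies in $\{B\}\times[K]$.

A query at a coordinate outside the active blocks has the same answer distribution under $\mu$ and $\pi_g$. The next lemma describes the other queries.

\begin{lemma}\label{lem:query}
Let $z$ be a context at a coordinate of an active block $B$, and let $q=q_z$. There are tensors $v(a)$ and numbers $h(a)$, centered under $a\sim q$ and not depending on $g'$, such that the planted answer distribution is proportional to $q(a)\exp(\ip{g'}{v(a)}+h(a))$. Moreover:
\begin{enumerate}
\item[(a)] $|v(a)|^2\le\beta$ and $|h(a)|\le h_0$;
\item[(b)] $|P_{B'}v(a)|^2\le\beta/s$ for every active block $B'\ne B$;
\item[(c)] $\E_{a\sim q}\ip V{v(a)}^2\le(\beta/K)\,|P_BV|^2$ for every tensor $V$.
\end{enumerate}
\end{lemma}
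\begin{proof}
Suppose $B\in S_j$, and let $y^a$ be the completion of $z$ by $a$. The formulas defining $\varphi_j$ and $\Phi$ also make sense at $y^0$, even if $0$ is not a symbol. For $a=\pm e_c$, the vectors $\varphi_j(y^a)$ and $\varphi_j(y^0)$ differ only in entry $(B,c)$, and by at most $1/(r\sqrt D)$. The other factors of $\Phi$ do not depend on $a$.

Let $u(a)=\Phi(y^a)-\Phi(y^0)$. It is a rank-one tensor of norm at most $\sqrt\beta/2$, supported on the slice whose $j$-th index is $(B,c)$. Let $v$ and $h$ be the centered versions of
\[
u(a)\qquad\text{and}\qquad\ip U{u(a)}-\tfrac12\big(|\Phi(y^a)|^2-|\Phi(y^0)|^2\big).
\]
The answer distribution is proportional to $q(a)w_g(y^a)$, so it has the stated form.

Clearly $|v(a)|\le\sqrt\beta$. Since $X$ is good, $|\ip U{u(a)}|\le\frac12(\ln n)^2\sqrt{\beta/D}$. The entries of $\varphi_j$ are at most $D^{-1/2}$ in absolute value, so $\frac12\big||\Phi(y^a)|^2-|\Phi(y^0)|^2\big|\le\alpha/(rD)\le\frac12\sqrt{\beta/D}$. Centering at most doubles these bounds, which proves (a).

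For (b), if $B'\in S_j$ then $P_{B'}v(a)=0$. If $B'\in S_{j'}$ with $j'\ne j$, the projection keeps $K$ entries of the factor $\varphi_{j'}$, and their squares sum to at most $K/D=1/s$.

For (c), the symbols $\pm e_c$ have total mass at most $3/k$ by~\eqref{eq:flat}. The slices for different $c$ are disjoint, and together they form the range of $P_B$. Hence $\E\ip V{v(a)}^2\le\E\ip V{u(a)}^2\le\frac3k\cdot\frac\beta4\,|P_BV|^2$.
\end{proof}

Let $q_t,v_t,h_t$ be these objects for the $t$-th query, with $v_t=0$ and $h_t=0$ outside the active blocks. Let $a_t$ be the answer. We \emph{interrupt} the tester in either of two situations:
\begin{enumerate}
\item[(I1)] it is about to exceed $t^*$ queries in some active block;
\item[(I2)] the running sum $\sum_tv_t(a_t)$ has just exceeded $1/(4\sqrt\beta)$ in norm.
\end{enumerate}
Both are determined by the queries and answers so far. The \emph{stopped history} is the list of queries and answers until the tester finishes or is interrupted. Let $\mathbb P_0$ and $\mathbb P_1$ be its laws in the null and planted experiments. Let $t_B$ be the number of its queries in the active block $B$, and let $T=\sum_Bt_B$.

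\begin{lemma}\label{lem:info}
With expectations under $\mathbb P_0$,
\[
\KL{\mathbb P_0}{\mathbb P_1}\le54d\;\E\sum_{B\text{ active}}(t_B/t^*)^2+4h_0^2\,\E T,
\qquad
\mathbb P_0(\text{\rm I2})\le16h_0^2\,\E T .
\]
\end{lemma}
\begin{proof}
All sums over $t$ run over the stopped history. Let $V=\sum_tv_t(a_t)$. Under $\mathbb P_0$, the $v_t(a_t)$ and $h_t(a_t)$ are martingale differences, stopped at a bounded time. Therefore
\begin{equation}\label{eq:mart}
\E\sum_th_t(a_t)=0,\qquad\E|V|^2=\E\sum_t\E_{a\sim q_t}|v_t(a)|^2\le\beta\,\E T .
\end{equation}
Markov's inequality and $\beta\le h_0$ give the bound on (I2).

Let $G_t(g')=\ln\E_{a\sim q_t}\exp(\ip{g'}{v_t(a)}+h_t(a))$. The likelihood ratio of a stopped history is
\begin{align*}
\frac{d\mathbb P_1}{d\mathbb P_0}&=\E_{g'\sim\mathcal N(0,I)}\exp\Big(\ip{g'}V+\sum_th_t(a_t)-\sum_tG_t(g')\Big)\\
&=\exp\Big(\frac{|V|^2}2+\sum_th_t(a_t)\Big)\;\E_{g'\sim\mathcal N(V,I)}\exp\Big(-\sum_tG_t(g')\Big).
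\end{align*}
Two applications of Jensen's inequality give
\begin{equation}\label{eq:jensen}
\ln\frac{d\mathbb P_1}{d\mathbb P_0}\ge\frac{|V|^2}2+\sum_th_t(a_t)-\sum_t\ln\E_{a\sim q_t}\exp\Big(\ip V{v_t(a)}+\frac{|v_t(a)|^2}2+h_t(a)\Big).
\end{equation}
This holds for each fixed history. In particular $V$ is a constant inside $\E_{a\sim q_t}$.

By (I2), $|V|\le1/(4\sqrt\beta)+\sqrt\beta$. The last exponent in~\eqref{eq:jensen} is thus at most $1/4+3\beta/2+h_0\le1$ in absolute value. We use $e^y\le1+y+y^2$, the centering of $v_t$ and $h_t$, and Lemma~\ref{lem:query}(a),(c). For a query in an active block $B$, the logarithm in the last sum is at most
\[
\tfrac12\E_{a\sim q_t}|v_t(a)|^2+\frac{3\beta}K|P_BV|^2+4h_0^2 .
\]
For the other queries it is zero. Take expectations in~\eqref{eq:jensen}. By~\eqref{eq:mart}, the first of these three terms cancels against $|V|^2/2$, which leaves
\begin{equation}\label{eq:klbound}
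\KL{\mathbb P_0}{\mathbb P_1}\le\frac{3\beta}K\,\E\sum_Bt_B|P_BV|^2+4h_0^2\,\E T .
\end{equation}

By Lemma~\ref{lem:query}(a),(b), $\sum_t|P_Bv_t(a_t)|^2\le\beta(t_B+T/s)$. There are $ds$ active blocks, so $T^2\le ds\sum_Bt_B^2$. Burkholder's inequality gives
\[
\sum_B\E|P_BV|^4\le81\beta^2\,\E\sum_B(t_B+T/s)^2\le324\,d^2\beta^2\,\E\sum_Bt_B^2 .
\]
By Cauchy--Schwarz, $\E\sum_Bt_B|P_BV|^2\le18d\beta\,\E\sum_Bt_B^2$. Substitute this in~\eqref{eq:klbound} and use $\beta^2/K=(t^*)^{-2}$.
\end{proof}

It remains to average over the layout. This is where the factor $\log n$ appears.

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
The required properties of $\mu$ are~\eqref{eq:flat} and Lemma~\ref{lem:gadget}. Expectations now also include the layout, $X$ and the tester's coins.

For every block $B$, let $n_B$ be its number of coordinate queries in the \emph{uninterrupted} null experiment. These numbers are independent of the layout and sum to at most $m$. When $X$ is good, $t_B\le\min\{n_B,t^*\}$ for active $B$. Define
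\[
\Gamma=\E\sum_{B\text{ active}}\min\{1,(n_B/t^*)^2\}.
\]
Given $s$, each block is active with probability $ds/N$. Also $t^*=\tau s$, where $\tau=\sqrt K\,r\ell/(4\alpha)$ does not depend on $s$, and $m/(N\tau)\le8\kappa\ln n$. For every $y\ge0$, summing two geometric series gives $\sum_{s\in\mathcal S}\min\{s,y^2/s\}\le4y$. Therefore
\[
\Gamma=\frac d{N|\mathcal S|}\,\E\sum_{\text{all }B}\ \sum_{s\in\mathcal S}\min\Big\{s,\frac{(n_B/\tau)^2}s\Big\}
\le\frac{4dm}{N\tau|\mathcal S|}\le\frac{96d\kappa}\gamma .
\]
The remaining terms in Lemma~\ref{lem:info} are negligible. Indeed, $\beta s=\sqrt K/\tau$, so for each fixed $s$,
\[
h_0^2\;\E\sum_{B\text{ active}}n_B\le\frac{4\beta(\ln n)^4}{sK}\cdot\frac{dsm}N\le\frac{32d(\ln n)^5}{s\sqrt K}=o(1).
\]

In the null experiment, $X$ is not good with probability $o(1)$ by Lemma~\ref{lem:good}. The probability that $X$ is good and the tester is interrupted is at most $\Gamma+o(1)$. The event that the tester accepts without interruption is determined by the stopped history. The layout, $X$ and the coins have the same joint law in the null and planted experiments. So Lemma~\ref{lem:info}, Pinsker's inequality and Jensen's inequality give
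\[
\Pr\nolimits_{\rm null}(\text{Yes})\le\Pr\nolimits_{\rm planted}(\text{Yes})+\sqrt{27d\,\Gamma}+\Gamma+o(1).
\]
For a correct tester the left side is at least $2/3$, while $\Pr_{\rm planted}(\text{Yes})\le1/3+o(1)$ by Lemmas~\ref{lem:far} and~\ref{lem:plant}. This is a contradiction if $\kappa$ is small enough in terms of $\gamma$ and $n$ is large. Hence every tester needs more than $m=\Omega_\gamma(C\sqrt k\,n\log n/\eps^2)$ queries.
\end{proof}

\subsection{The dependence on balancedness}

The last bound uses a hidden atom, in the spirit of the subcube lower bound of~\cite{BCSV}.

\begin{lemma}\label{lem:spike}
Let $n$ be large, $\eta\le1/(2k)$ and $n\ln(1/\eta)/\eps\le2^{n/4}$. There is a fully supported, $\eta$-balanced product distribution on $[k]^n$ for which identity testing under KL divergence needs $\Omega(n\log(1/\eta)/\eps)$ queries.
\end{lemma}
\begin{proof}
In each coordinate of $\mu$, give symbol $1$ probability $\eta$ and divide the rest equally. Let $y$ be uniform among the strings in $\{1,2\}^n$ with at least $n/2$ ones. There are at least $2^{n-1}$ such strings, and $\mu(y)\le\eta^{n/2}$. Put $b=8\eps/(n\ln(1/\eta))$, so that $b\ge2^{-n/4}\ge\eta^{n/8}$, and let $\pi=(1-b)\mu+b\,\delta_y$. Then
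\[
\KL\pi\mu\ge\kl(\pi(y),\mu(y))\ge b\Big(\frac{3n}8\ln\frac1\eta-1\Big)\ge\eps .
\]
Couple the runs of an $m$-query tester under $\mu$ and $\pi$. They agree unless a full sample comes from the component $\delta_y$, or the run under $\mu$ queries a line through $y$. That run is independent of $y$, and each line contains at most two possible values of $y$. So the runs differ with probability at most $m(b+4\cdot2^{-n})\le2mb$. A correct tester therefore has $m\ge1/(6b)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
In the stated range $\log(Cn/\eps)=O(\log n)$, so Theorem~\ref{thm:main} gives the upper bound. The distributions in Theorem~\ref{thm:lb} and Lemma~\ref{lem:spike} both belong to the class considered. The larger of their two lower bounds is at least half of their sum.
\end{proof}

\section{Conclusion and Open Problems}

We determined the query complexity of identity testing with the \coor{} under approximate tensorization, up to constant factors, in the ranges given by Theorem~\ref{thm:lb} and Corollary~\ref{cor:tight}. Three questions remain.

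First, under KL divergence our bounds differ by a factor of up to $\log(n/\eps)/\log n$ in the first term. This is unbounded when $\eps$ is superpolynomially small. There is no such gap under TV distance.

Second, our main lower bound requires $Ck\le n^{1-\gamma}$. Some restriction is necessary, since for constant $k$ and $\eta$ Theorem~\ref{thm:sampler} gives $\widetilde O(n^2/\eps^2)$ queries whatever the value of $C$. We do not know the optimal bound when $Ck\ge n$.

Third, Corollary~\ref{cor:ferro} does not cover ferromagnetic Ising models in which the total coupling at a vertex is superlogarithmic.

\begin{thebibliography}{99}\small
\bibitem{ADK} J.~Acharya, C.~Daskalakis and G.~Kamath. Optimal testing for properties of distributions. NIPS 2015.
\bibitem{AC} D.~Achlioptas and A.~Coja-Oghlan. Algorithmic barriers from phase transitions. FOCS 2008.
\bibitem{AFL} T.~Adar, E.~Fischer and A.~Levi. Improved bounds for high-dimensional equivalence and product testing using subcube queries. arXiv:2408.02347.
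\bibitem{AJKPV} N.~Anari, V.~Jain, F.~Koehler, H.~T.~Pham and T.-D.~Vuong. Entropic independence I: Modified log-Sobolev inequalities for fractionally log-concave distributions and high-temperature Ising models. arXiv:2106.04105.
\bibitem{BC} R.~Bhattacharyya and S.~Chakraborty. Property testing of joint distributions using conditional samples. arXiv:1702.01454.
\bibitem{BCSV} A.~Blanca, Z.~Chen, D.~\v{S}tefankovi\v{c} and E.~Vigoda. Complexity of high-dimensional identity testing with coordinate conditional sampling. COLT 2023. arXiv:2207.09102.
\bibitem{Bur} D.~L.~Burkholder. Sharp inequalities for martingales and stochastic integrals. \emph{Ast\'erisque} 157--158, 1988.
\bibitem{CCKLW} C.~Canonne, X.~Chen, G.~Kamath, A.~Levi and E.~Waingarten. Random restrictions of high dimensional distributions and uniformity testing with subcube conditioning. SODA 2021.
\bibitem{CRS} C.~Canonne, D.~Ron and R.~Servedio. Testing probability distributions using conditional samples. \emph{SIAM J. Comput.} 44, 2015.
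\bibitem{CMT} P.~Caputo, G.~Menz and P.~Tetali. Approximate tensorization of entropy at high temperature. arXiv:1405.0608.
\bibitem{CM} D.~Chafa\"{\i} and F.~Malrieu. On fine properties of mixtures with respect to concentration of measure and Sobolev type inequalities. arXiv:0805.0987.
\bibitem{CK} K.~Chandrasekaran and R.~Karp. Finding a most biased coin with fewest flips. arXiv:1202.3639.
\bibitem{DKW} C.~Daskalakis, G.~Kamath and J.~Wright. Which distribution distances are sublinearly testable? SODA 2018. arXiv:1708.00002.
\bibitem{GHKO} W.~Gay, W.~He, N.~Kocurek and R.~O'Donnell. Sampling and identity-testing without approximate tensorization of entropy. arXiv:2506.23456.
\bibitem{GGM} I.~Gentil, A.~Guillin and L.~Miclo. Modified logarithmic Sobolev inequalities and transportation inequalities. \emph{Probab. Theory Related Fields} 133, 2005.
\bibitem{Gol} O.~Goldreich. \emph{Introduction to Property Testing}. Cambridge University Press, 2017.
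\bibitem{GM} O.~Grossman and D.~Moshkovitz. Amplification and derandomization without slowdown. arXiv:1509.08123.
\bibitem{GOVW} N.~Grunewald, F.~Otto, C.~Villani and M.~Westdickenberg. A two-scale approach to logarithmic Sobolev inequalities and the hydrodynamic limit. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 45, 2009.
\bibitem{HPS} H.-Y.~Huang, J.~Preskill and M.~Soleimanifar. Certifying almost all quantum states with few single-qubit measurements. arXiv:2404.07281.
\bibitem{JHR} K.~Jamieson, D.~Haas and B.~Recht. On the detection of mixture distributions with applications to the most biased coin problem. arXiv:1603.08037.
\bibitem{JS} M.~Jerrum and A.~Sinclair. Polynomial-time approximation algorithms for the Ising model. \emph{SIAM J. Comput.} 22, 1993.
\bibitem{Lee} H.~Lee. Parallelising Glauber dynamics. arXiv:2307.07131.
\bibitem{RW} D.~Randall and D.~Wilson. Sampling spin configurations of an Ising system. SODA 1999.
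\bibitem{Tropp} J.~A.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\end{thebibliography}

\end{document}
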